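\documentclass[a4paper,11pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[authoryear,round]{natbib}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\renewcommand{\vec}[1]{\bm{#1}}
\newcommand{\NPPP}{\ensuremath{\mathsf{NP}^{\mathsf{PP}}}}
\newcommand{\Rel}{\mathsf{R}}
\newcommand{\Fid}{\mathsf{F}}
\newcommand{\Emp}{\widehat{\mathsf{F}}}
\newcommand{\Ind}{\mathbb{I}}

\title{Probabilistic Linear Explanations: A Short Proof of Hardness}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Koriche, Lagniez and Tran proved that deciding whether a prediction of a ReLU network has a sparse, anchored linear explanation of small relevance error is \NPPP-hard, at every fixed threshold in $(0,1)$. We prove this by a one-step reduction from \textsc{E-Maj-Sat}. The classifier is a single integer comparison, and one identity for its relevance error gives both directions. The only result quoted in the proof is the completeness of \textsc{E-Maj-Sat}. Since the witness is stored in the signs of the coefficients, the problem stays hard when the features to be used are given. Separately, we give a short proof of the same authors' guarantee for Iterative Hard Thresholding, with approximation factor $4$ instead of $1+81k\cosh^2(\sigma/2)$.
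\end{abstract}

\noindent\textbf{Keywords:} Explainable Artificial Intelligence; Probabilistic Explanations; Computational Complexity; Iterative Hard Thresholding

\section{Introduction}
\label{sec:introduction}

An explanation of a prediction should be short enough to read and should come with a measure of its reliability. The \emph{linear explanations} of \citet{Koriche2026} are designed to meet both needs. Given a model $f$ on the Boolean hypercube and an instance $\vec x$, one looks for a vector $\vec w$ with at most $k$ nonzero entries such that $\vec w\cdot\vec x=f(\vec x)$. Its \emph{relevance error} measures how much $f$ departs from $f(\vec x)$ on the instances that receive the same score as $\vec x$. For a classifier, the task is:
\begin{equation}
\label{pb:relevance}\tag{P}
\begin{aligned}
\text{minimize}\quad&\mathbb P_{\vec z}\big[f(\vec z)\neq f(\vec x)\mid \vec w\cdot\vec z=\vec w\cdot\vec x\big]\\
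\text{subject to}\quad&\vec w\cdot\vec x=f(\vec x)\quad\text{and}\quad\|\vec w\|_0\le k.
\end{aligned}
\end{equation}

The main theorem of \citet[Theorem~1]{Koriche2026} is that the decision version of \eqref{pb:relevance} is \NPPP-hard for neural networks. Their proof passes through explanations by feature subsets. A subset can only freeze features at their values in $\vec x$, so variables must be duplicated before it can express an assignment. A linear explanation has no such limitation.

\begin{example}
\label{ex:switch}
Take five features $(a_1,a_2,a_3,s,s')$, all equal to $+1$ in $\vec x$, and let $f(\vec x)=1$. To express the assignment $\vec a^*=(+1,-1,+1)$, use
\[
\vec w\cdot\vec z=\tfrac13\,(a_1-a_2+a_3+s+s').
\]
At $\vec x$, the term $s+s'$ makes up for the negative coefficient, and the score is $1$. When $s\neq s'$, that term vanishes, and the score is $1$ only for $\vec a=\vec a^*$. A model that reads $\vec a$ only when $s\neq s'$ therefore sees no assignment but $\vec a^*$ on the selected instances.
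\end{example}

We build a classifier whose acceptance probability lies just below the threshold when $s=s'$, and moves up or down with the bias of a given formula when $s\neq s'$. This paper has two contributions:
\begin{itemize}
\item Our main one is a self-contained proof of the hardness theorem (Theorem~\ref{thm:hardness}). It uses one lemma and no intermediate problem, and it treats all thresholds alike.
\item Independently, we shorten the proof of the end-to-end guarantee for Iterative Hard Thresholding (IHT) of \citet[Theorem~3]{Koriche2026}, and make its approximation factor an absolute constant (Theorem~\ref{thm:iht}).
\end{itemize}

After a discussion of earlier work in Section~\ref{sec:related}, the reduction is given in Section~\ref{sec:problem}. Section~\ref{sec:iht} treats IHT, and Section~\ref{sec:conclusion} closes with two questions.

\section{Related Work}
\label{sec:related}

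Our two results draw on separate lines of research, which we review in turn.

\subsection{Probabilistic Explanations}

\citet{Waldchen2021} proved \NPPP-completeness for probabilistic subset explanations through a chain of three reductions from \textsc{E-Maj-Sat}. The first duplicates variables, the second moves the threshold with auxiliary circuits, and the third controls which features are worth selecting. Hardness for linear explanations was first stated in a conference paper on regression \citep{Koriche2025}. We compare only with the proof in its extended version \citep{Koriche2026}. That proof imports the duplication and threshold lemmas of W\"aldchen et al., and shields variables by parities of $k+1$ copies. It then extracts a subcube from a linear explanation and establishes an alignment property between anchored and unanchored subcubes.

We keep two ideas from these papers. One is parity shielding, in the form used by Koriche et al.; a version with three copies occurs in the preprint of W\"aldchen et al. The other, due to W\"aldchen et al., is to make the classifier neutral on inputs that encode no assignment. Duplication is replaced by the two switches of Example~\ref{ex:switch}. The threshold circuits are replaced by comparison with a uniform integer, the standard way to simulate a biased coin. Extraction and alignment are no longer needed, because the error of every sparse vector is computed directly.

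\subsection{Iterative Hard Thresholding}

IHT is due to \citet{Blumensath2008}. Its anchored variant \citep{Koriche2026} uses the exact sparse projection of \citet{Kyrillidis2013}, and was analyzed through the distance to an optimum and the gradient at that optimum. We instead compare objective values, following \citet{Garg2009} and \citet{Blumensath2009}; the latter notes that this method applies to general constraint sets. Our part is only to adapt it to the anchored problem. The statistical steps and the bound on the size of the iterates follow \citet{Koriche2026}, and are repeated for completeness.

\section{Problem Formulation and Complexity}
\label{sec:problem}

We first recall the problem and then give the reduction in full.

\subsection{Notation}

Vectors are in boldface, and $\vec 1$ has all entries equal to $+1$. We write $\odot$ for the coordinatewise product and $\Ind[\cdot]$ for the indicator of a condition. A vector $\vec w$ is \emph{$k$-sparse} if its number $\|\vec w\|_0$ of nonzero entries is at most $k$. True and false are encoded by $+1$ and $-1$.

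\subsection{Problem Formulation}

Let $f:\{-1,+1\}^d\to[-1,+1]$ be a model, $\vec x$ an instance, and $\mathcal D$ a distribution on $\{-1,+1\}^d$ with $\mathcal D(\vec x)>0$. Let $\mathcal W_{\vec x,k}$ be the set of $k$-sparse $\vec w\in\mathbb R^d$ that are \emph{anchored}, meaning that $\vec w\cdot\vec x=f(\vec x)$.

\begin{definition}[Relevance Error]
For $\vec w\in\mathbb R^d$, let $E_{\vec w}$ be the event $\vec w\cdot\vec z=\vec w\cdot\vec x$, where $\vec z\sim\mathcal D$. The \emph{relevance error} of $\vec w$ is
\[
\Rel(\vec w)=\mathbb E\big[\tfrac14\,(f(\vec z)-f(\vec x))^2\mid E_{\vec w}\big].
\]
\end{definition}

If $f$ has values in $\{-1,+1\}$ and $f(\vec x)=+1$, then $1-\Rel(\vec w)=\mathbb P[f(\vec z)=+1\mid E_{\vec w}]$.

\begin{definition}[\textsc{SLE} Problem]
Given $(f,\vec x,\mathcal D,k,\tau)$, \textsc{Sparse Linear Explanation} (\textsc{SLE}) asks whether some $\vec w\in\mathcal W_{\vec x,k}$ has $\Rel(\vec w)\le1-\tau$.
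\end{definition}

Being part of an instance, $\tau$ is taken to be rational. Irrational values are treated at the end of this section.

\subsection{Problem Complexity}

\paragraph{Model Representation.}
As in \citet{Koriche2026}, the model is a feedforward network with identity and ReLU gates whose weights and biases lie in $[-1,+1]$. Any Boolean circuit converts to such a network in polynomial time. Indeed, $\max\{0,z_j\}$ turns an input into a bit, $1-u$ computes negation, $\max\{0,u+v-1\}$ computes conjunction, and subtracting $1-u$ from the output bit $u$ gives a value in $\{-1,+1\}$. It thus suffices to describe a circuit.

\paragraph{Source Problem.}
Let $\varphi(\vec a,\vec b)\in\{-1,+1\}$ be a Boolean formula with $\vec a\in\{-1,+1\}^{\kappa}$ and $\vec b\in\{-1,+1\}^{n-\kappa}$. Its \emph{bias} at $\vec a$ is
\[
\mu(\vec a)=2^{\kappa-n}\sum_{\vec b}\varphi(\vec a,\vec b).
\]
\textsc{E-Maj-Sat} asks whether there is a \emph{witness}, that is, an $\vec a^*$ with $\mu(\vec a^*)>0$. This problem is \NPPP-complete \citep[Theorem~15]{Littman1998}. Since the sum is an integer, a witness satisfies $\mu(\vec a^*)\ge2^{\kappa-n}$. By adding an unused variable, we may assume $\kappa\ge1$.

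\paragraph{The Construction.}
Fix $\tau\in(0,1)$, and put $k=\kappa+2$ and $M=2^{n+1}$. Let $N=n+O(1)$ be the least integer with $2^N\min\{\tau,1-\tau\}\ge2M$, and let $c=\lceil\tau2^N\rceil-1$. Then
\begin{equation}
\label{eq:constants}
\frac{c}{2^N}<\tau\le\frac{c+1}{2^N}
\qquad\text{and}\qquad
M\le c\le2^N-M.
\end{equation}

An input $\vec z$ consists of an assignment $\vec a\in\{-1,+1\}^\kappa$, two switches $s,s'\in\{-1,+1\}$, and $k+1$ blocks $\vec q_0,\dots,\vec q_k$ of $n-\kappa+N$ coordinates each.\footnote{Koriche et al.\ reserve the first coordinate for an intercept. To follow that convention, prepend a coordinate that $f$ ignores. Nothing below changes, whether this coordinate is constant or random.} Form the product $\vec q_0\odot\dots\odot\vec q_k$. Call its first $n-\kappa$ coordinates $\vec b$, and read the other $N$ in binary as an integer $J\in\{0,\dots,2^N-1\}$, with $+1$ as the digit $0$. Define the classifier $f$ by
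\begin{equation}
\label{eq:classifier}
f(\vec z)=+1\quad\Longleftrightarrow\quad J<c+M\,\varphi(\vec a,\vec b)\,\Ind[s\neq s'].
\end{equation}
A circuit for $f$ needs only parities, one copy of $\varphi$, and comparisons of $J$ with the constants $c-M$, $c$ and $c+M$. It can therefore be built in polynomial time. Let $\mathcal D$ be uniform and let $\vec x=\vec 1$. At $\vec x$ we have $s=s'$ and $J=0<c$, so $f(\vec x)=+1$.

The following identity is all we need to know about $f$.

\begin{lemma}[Relevance and Bias]
\label{lem:identity}
Every $k$-sparse vector $\vec w$ satisfies
\[
1-\Rel(\vec w)=\frac{c+M\,\Gamma(\vec w)}{2^N},
\qquad\text{where}\quad
\Gamma(\vec w)=\mathbb E\big[\mu(\vec a)\,\Ind[s\neq s']\mid E_{\vec w}\big].
\]
\end{lemma}
\begin{proof}
Since there are $k+1$ blocks, $\vec w$ vanishes on some block $\vec q_j$. Fix all coordinates outside that block. This determines $\vec a$, $s$, $s'$, and whether $E_{\vec w}$ holds. The pair $(\vec b,J)$ is still uniform, being a bijective function of $\vec q_j$. For each $\vec b$, the bound on $J$ in \eqref{eq:classifier} is an integer in $[0,2^N]$ by \eqref{eq:constants}, so exactly that many values of $J$ are accepted. Averaging over $\vec b$, the probability that $f(\vec z)=+1$ is $(c+M\mu(\vec a)\,\Ind[s\neq s'])/2^N$. Now average over the values of the fixed coordinates for which $E_{\vec w}$ holds.
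\end{proof}

\begin{theorem}[Hardness]
\label{thm:hardness}
Fix any threshold $\tau\in(0,1)$. Then \textsc{SLE} is \NPPP-hard for ReLU networks, even for binary classifiers under the uniform distribution.
\end{theorem}
\begin{proof}
If $\varphi$ has no witness, then $\mu\le0$ everywhere. Hence every $k$-sparse $\vec w$ has $\Gamma(\vec w)\le0$, and Lemma~\ref{lem:identity} gives $1-\Rel(\vec w)\le c/2^N<\tau$.

If $\vec a^*$ is a witness, let $h$ be its number of negative entries, and define $\vec w$ by
\begin{equation}
\label{eq:witness}
\vec w\cdot\vec z=\frac{\vec a^*\cdot\vec a+h\,(s+s')}{\kappa}.
\end{equation}
This vector is $k$-sparse, and it is anchored because $\vec w\cdot\vec x=(\kappa-2h+2h)/\kappa=1$. When $s\neq s'$, the event $E_{\vec w}$ reads $\vec a^*\cdot\vec a=\kappa$, that is, $\vec a=\vec a^*$. Therefore
\[
\Gamma(\vec w)=\mu(\vec a^*)\,\frac{\mathbb P[\vec a=\vec a^*,\ s\neq s']}{\mathbb P[E_{\vec w}]}
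\ge2^{\kappa-n}\cdot2^{-\kappa-1}=\frac1M,
\]
and Lemma~\ref{lem:identity} gives $1-\Rel(\vec w)\ge(c+1)/2^N\ge\tau$.
\end{proof}

The proof is complete. We add three remarks on its scope.

\paragraph{Prescribed Features.}
Whatever the witness, the vector \eqref{eq:witness} has entries in $[-1,+1]$ and vanishes outside the same $k$ coordinates $(\vec a,s,s')$. The problem thus remains \NPPP-hard when the $k$ usable features are given and only their coefficients are sought, with or without the constraint $\|\vec w\|_\infty\le1$.

\paragraph{Subset Explanations.}
The proof of Lemma~\ref{lem:identity} applies to any nonempty event that depends on at most $k$ coordinates. So it also yields the hardness of subset explanations, once the duplication of \citet{Waldchen2021} is restored. Replace the switches by a block $\vec a'\in\{-1,+1\}^\kappa$, and the test $s\neq s'$ by $\vec a'=-\vec a$. Negative instances are handled as before. Given a witness, freeze $a_i$ at $+1$ if $a_i^*=+1$, and freeze $a_i'$ at $+1$ otherwise. The test then passes with probability $2^{-\kappa}$ and forces $\vec a=\vec a^*$, so that $\Gamma\ge2^{-n}\ge1/M$.

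\paragraph{Irrational Thresholds.}
The equivalence proved above holds for every real $\tau\in(0,1)$, and building $f$ requires only its first $N$ binary digits. The reduction runs in polynomial time whenever these can be computed in time polynomial in $N$. For any other real, it does so with $c$ as $n+O(1)$ bits of advice.\footnote{Every proof needs some such proviso, unless the polynomial hierarchy collapses. There are countably many polynomial-time many-one reductions, so if each real threshold had one, some reduction would serve two thresholds $\tau<\tau'$. Its outputs would have optimal error at most $1-\tau'$ or above $1-\tau$. As in the gapped problem of \citet{Waldchen2021}, these cases can be separated within the hierarchy. One guesses $\vec w$, for which polynomially many bits suffice by linear programming, and estimates $\Rel(\vec w)$ by approximate counting \citep{Stockmeyer1985}. But \NPPP{} contains the whole hierarchy \citep{Toda1991}.}

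\section{Dealing with Hardness}
\label{sec:iht}

This section is independent of the reduction. It concerns the polynomial-time explainer that \citet{Koriche2026} propose in response to the hardness theorem.

\subsection{The Iterative Hard Thresholding Explainer}

Given $\sigma\ge0$, let $\mathcal D$ have independent coordinates with $\mathbb P[z_j=x_j]=1/(1+e^{-\sigma})$. Its mean is $\tanh(\sigma/2)\,\vec x$ and its covariance is $\lambda\vec I$, where $\lambda=\cosh^{-2}(\sigma/2)$. Let the rows of $\vec Z$ be $m$ independent samples from $\mathcal D$, and let $\vec y$ list their values under $f$. The \emph{fidelity error} and its empirical version are
\[
\Fid(\vec w)=\tfrac14\,\mathbb E\big[(\vec w\cdot\vec z-f(\vec z))^2\big],
\qquad
\Emp(\vec w)=\tfrac1{4m}\|\vec Z\vec w-\vec y\|_2^2.
\]
Let $\widehat{\vec w}$ minimize $\Emp$ over $\mathcal W_{\vec x,k}\cap[-1,+1]^d$. Put $\alpha=\frac{17}{18}\lambda$, $\beta=\frac{19}{18}\lambda$ and $B=k+4\sqrt{k/\alpha}$. The explainer starts from $\vec w_0=(f(\vec x)x_1,0,\dots,0)$. At step $t$, it takes for $\vec w_t$ a point of $\mathcal W_{\vec x,k}$ nearest in Euclidean distance to
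\[
\vec v_t=\vec w_{t-1}-\tfrac1{\beta m}\vec Z^\top(\vec Z\vec w_{t-1}-\vec y).
\]

\subsection{Convergence Analysis}

The deterministic part of the analysis is a recursion on the square root of the empirical error.

\begin{lemma}[Convergence of IHT]
\label{lem:iht}
Suppose that
\begin{equation}
\label{eq:rsc}
\alpha\|\vec u\|_2^2\le\tfrac1m\|\vec Z\vec u\|_2^2\le\beta\|\vec u\|_2^2
\quad\text{for all $3k$-sparse $\vec u$ with $\vec u\cdot\vec x=0$.}
\end{equation}
Then, for every $T\ge0$, we have $\|\vec w_T\|_1\le B$ and
\[
\Emp(\vec w_T)\le4\,\Emp(\widehat{\vec w})+\big(\tfrac4{17}\big)^{2T}\beta\,(\sqrt k+1)^2.
\]
\end{lemma}
\begin{proof}
Write $r_t=\Emp(\vec w_t)^{1/2}$, $r=\Emp(\widehat{\vec w})^{1/2}$ and $\vec\Delta_t=\vec w_t-\widehat{\vec w}$. Let $|\vec u|=\|\vec Z\vec u\|_2/(2\sqrt m)$, so that $r_t-r\le|\vec\Delta_t|\le r_t+r$ by the triangle inequality. Consider the quadratic form $Q(\vec u)=\frac\beta4\|\vec u\|_2^2-|\vec u|^2$. By \eqref{eq:rsc}, we have $0\le Q(\vec u)\le\frac2{17}|\vec u|^2$ on the span of $\vec\Delta_{t-1}$ and $\vec\Delta_t$.

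Expanding the squares shows that $\Emp(\vec w)+Q(\vec w-\vec w_{t-1})$ differs from $\frac\beta4\|\vec w-\vec v_t\|_2^2$ by a constant. Hence $\vec w_t$ minimizes it over $\mathcal W_{\vec x,k}$. Comparing with $\vec w_{t-1}$ gives $r_t\le r_{t-1}$. As $r\le r_0\le1$, we get $|\vec\Delta_T|\le2$, so $\|\vec\Delta_T\|_2\le4/\sqrt\alpha$ and $\|\vec w_T\|_1\le\sqrt k\,(\sqrt k+4/\sqrt\alpha)=B$.

Comparing with $\widehat{\vec w}$ instead, and applying Cauchy--Schwarz to $Q$, gives
\[
r_t^2-r^2\le Q(\vec\Delta_{t-1})-Q(\vec\Delta_t-\vec\Delta_{t-1})
\le2\sqrt{Q(\vec\Delta_t)\,Q(\vec\Delta_{t-1})}
\le\tfrac4{17}(r_t+r)(r_{t-1}+r).
\]
Thus $r_t\le r+\frac4{17}(r_{t-1}+r)$, and by induction $r_T\le\frac{21}{13}r+(\frac4{17})^T(r_0-r)$. Here $r_0-r\le|\vec\Delta_0|\le\frac12\sqrt\beta\,(\sqrt k+1)$. To conclude, square this bound on $r_T$, using $(u+v)^2\le\frac43u^2+4v^2$ and $\frac43(\frac{21}{13})^2<4$.
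\end{proof}

Two textbook results connect the sample to the distribution.
\begin{enumerate}
\item[(A)] \citep[Theorem~6.5]{Wainwright2019} Take $m$ i.i.d.\ centered $1$-sub-Gaussian vectors in $\mathbb R^K$, and let $\eta\in(0,1]$. Their empirical second-moment matrix is within $c_1(\sqrt{K/m}+K/m)+\eta$ of their covariance in operator norm, except with probability $c_2e^{-c_3m\eta^2}$. The constants $c_i>0$ are absolute.
\item[(B)] \citep[Theorem~26.15]{Shalev2014} Suppose $\|\vec z\|_\infty\le1$, and that the loss is $L$-Lipschitz and bounded by $H$ for predictions in $[-B,B]$. With probability at least $1-\delta/2$, every linear predictor with $\|\vec w\|_1\le B$ has expected loss at most its empirical loss plus $2LB\sqrt{2\ln(2d)/m}+H\sqrt{2\ln(4/\delta)/m}$.
\end{enumerate}

\begin{theorem}[End-to-End Guarantee]
\label{thm:iht}
There is an absolute constant $C$ with the following property. Let $\varepsilon,\delta\in(0,1]$ and $K=\min\{3k,d\}$. Suppose that
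\[
m\ge\max\Big\{\frac{C}{\lambda^2}\Big(K\ln\frac{ed}K+\ln\frac4\delta\Big),\ \frac{(B+1)^4}{\varepsilon^2}\Big(16\ln(2d)+\ln\frac4\delta\Big)\Big\}
\]
and that $(\frac4{17})^T(\sqrt k+1)\le\sqrt{\varepsilon/(2\beta)}$. Then, with probability at least $1-\delta$,
\[
\Rel(\vec w_T)\le(1+e^{-\sigma})^k\big(4\,\Emp(\widehat{\vec w})+\varepsilon\big).
\]
\end{theorem}
\begin{proof}
The centered samples have independent coordinates with ranges of length $2$, so they are $1$-sub-Gaussian. Apply (A) with $\eta=\lambda/36$ to each of the at most $(ed/K)^K$ sets of $K$ coordinates. For large enough $C$, all deviations are at most $\lambda/18$, except with probability $\delta/2$. Centering does not change $\vec Z\vec u$ when $\vec u\cdot\vec x=0$, so \eqref{eq:rsc} follows. Lemma~\ref{lem:iht} then gives $\|\vec w_T\|_1\le B$ and $\Emp(\vec w_T)\le4\,\Emp(\widehat{\vec w})+\varepsilon/2$.

Next apply (B) with $L=(B+1)/2$ and $H=(B+1)^2/4$. The square of its deviation term is at most $(B+1)^4\big(4\ln(2d)+\frac14\ln(4/\delta)\big)/m\le\varepsilon^2/4$. Hence $\Fid(\vec w_T)\le\Emp(\vec w_T)+\varepsilon/2$, except with a further probability $\delta/2$.

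Finally, $\vec w_T\cdot\vec z=f(\vec x)$ on $E_{\vec w_T}$, so $\Rel(\vec w_T)\le\Fid(\vec w_T)/\mathbb P[E_{\vec w_T}]$. This event holds whenever $\vec z$ agrees with $\vec x$ on the support of $\vec w_T$, so its probability is at least $(1+e^{-\sigma})^{-k}$.
\end{proof}

Theorem~\ref{thm:iht} implies Theorem~3 of \citet{Koriche2026}. The algorithm is the same, and so are the sample sizes, up to absolute constants that both statements leave unspecified. Their iteration count ensures $(\frac{51}{152})^T(\sqrt k+1)\le\sqrt{\varepsilon/(2\beta)}$, which implies our condition because $\frac4{17}<\frac{51}{152}$. Their factor $1+81k\cosh^2(\sigma/2)$ always exceeds $4$.

\section{Conclusion}
\label{sec:conclusion}

The hardness of sparse linear explanations follows from one comparison and one averaging identity. The reduction also shows that choosing the coefficients is already \NPPP-hard once the features have been chosen. Two questions are left open by our arguments.

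\paragraph{Simpler models.}
Our classifier evaluates parities and a general formula. How hard is the choice of coefficients on prescribed features when the model is a decision tree?

\paragraph{Sharper approximation.}
We have not optimized the factor $4$. Does anchored IHT achieve a factor tending to $1$ as the restricted condition number $\beta/\alpha$ tends to $1$?

\end{document}
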